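# Subset Selection by Sequentially Normalized Least Squares: Sharp Consistency Conditions and Exact Error Probabilities

Claude

*Autonomous unpublished manuscript*

Running headline: SNLS: Sharp Asymptotics

**Abstract**

The sequentially normalized least squares criterion is known to select a wrong subset of covariates with probability $O((\log n)^{-2})$ when the errors have a finite fourth moment. We prove that a finite variance already makes it strongly consistent. For symmetric errors we give necessary and sufficient conditions for both weak and strong consistency. We also determine the error probability up to a factor $1+o(1)$ whenever the errors have a moment of order greater than three. Its order is $(n\log n)^{-1/2}$ for normal errors, but it decays only logarithmically for errors with power-law tails.

Keywords: error probability, heavy tails, linear regression, minimum description length principle, strong consistency, subset selection.

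## 1 Introduction

Let $z_1,z_2,\ldots\in\mathbb R^q$ be fixed row vectors, and let $Z_n$ be the matrix with rows $z_1,\ldots,z_n$. We observe

$$y_t=z_t\beta_*+\sigma_*\varepsilon_t,\qquad t=1,\ldots,n,\tag{1}$$

where $\sigma_*>0$ and the errors $\varepsilon_t$ are independent and identically distributed. A model is a non-empty subset $\gamma\subseteq\{1,\ldots,q\}$. The *true* model $\gamma_*$ is the support of $\beta_*\ne0$. A model is *correct* if it contains $\gamma_*$, and *incorrect* otherwise. The task is to find $\gamma_*$ in a given family $\Gamma$ that contains it.

The sequentially normalized least squares (SNLS) criterion for this task is due to Rissanen *et al.* (2010). Write $\hat\gamma_n$ for the model it selects and $\mathcal E_n=\mathrm{pr}\{\hat\gamma_n\ne\gamma_*\}$. For regular bounded designs and centred errors with a finite fourth moment, the main theorem of Määttä *et al.* (2016, Theorem 4) states that

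$$\mathcal E_n=O\big((\log n)^{-2}\big).\tag{2}$$

We know of no stronger guarantee for SNLS. The bound is not summable, so it does not give almost sure convergence, and no lower bound accompanies it.

More is known about related criteria. Rao & Wu (1989) proved strong consistency for penalized least squares. Wei (1992) did so for predictive least squares, assuming a moment of order greater than two. Error probabilities of penalized criteria such as the BIC (Schwarz, 1978) were studied by Guyon & Yao (1999), Keribin & Haughton (2003) and Chambaz (2006). There, overfitting is a moderate deviation of a likelihood ratio or a similar contrast. These results do not transfer to SNLS, whose effective penalty is random and never forgets the first observations.

We keep the design assumptions behind (2) and improve the result in three ways.

(i) SNLS is strongly consistent for all centred errors of finite variance. For symmetric errors we find the exact conditions for weak and for strong consistency, and both admit infinite variances (Section 4).

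(ii) We give an asymptotic equivalent of $\mathcal E_n$ under any moment of order greater than three. We evaluate it, constant included, for light tails and for regularly varying tails (Section 5).

(iii) A finite moment of order $2p\ge2$ gives $\mathcal E_n=o((\log n)^{-p})$, and this is best possible. Polynomial decay occurs exactly when the errors are sub-Gaussian (Section 5).

The lemmas are proved in the Appendix. None of our proofs uses (2) or the lemmas behind it.

## 2 Sequentially Normalized Least Squares

For $\gamma\in\Gamma$, let $X_t$ consist of the columns of $Z_t$ indexed by $\gamma$, and let $x_t$ be its last row. Put $J_t=X_t^{\mathrm T}X_t$, and let $P_t$ be the orthogonal projection onto the column space of $X_t$. We display the argument $\gamma$ only when needed. Fix an integer $m$, common to all models, such that every $J_m(\gamma)$ is invertible. Define

$$\hat\beta_t=J_t^{-1}X_t^{\mathrm T}y_{1:t},\qquad T_n(\gamma)=\sum_{t=m+1}^n(y_t-x_t\hat\beta_t)^2,\qquad \ell_n(\gamma)=\log\frac{|J_n|}{|J_m|}.$$

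In the form given by Määttä *et al.* (2016, Proposition 1), the criterion is

$$\mathrm{SNLS}(n,\gamma)=\frac{n-m}{2}\log\frac{2\pi e\,T_n(\gamma)}{n-m}+\ell_n(\gamma)+\frac12\log n,\tag{3}$$

with $\log0=-\infty$. The estimate $\hat\gamma_n$ minimizes (3) over $\Gamma$, with ties broken arbitrarily. One model *beats* another if its score is strictly smaller. Rescaling $y$ shifts all scores equally, so we take $\sigma_*=1$.

Throughout the paper we assume

$$n^{-1}Z_n^{\mathrm T}Z_n\to\Lambda\ \text{ positive definite},\qquad \sup_t\|z_t\|<\infty.\tag{4}$$

The letters $c,C$ denote positive non-random constants that do not depend on $n$ and may change between occurrences.

### 2.1 A Form of SNLS for Comparing Models

Let $d_t=x_tJ_t^{-1}x_t^{\mathrm T}$ for $t>m$, and $d_t=0$ for $t\le m$. For $t>m$ we have $1-d_t=|J_{t-1}|/|J_t|>0$. By (4), $\|J_t^{-1}\|\le C/t$ for $t\ge m$. Hence

$$0\le d_t\le C/t,\qquad\text{and both }\ \ell_n(\gamma)-|\gamma|\log n\ \text{ and }\ \sum_{t\le n}d_t(\gamma)-|\gamma|\log n\ \text{ converge.}\tag{5}$$

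For $t>m$, $d_t$ is the last diagonal entry of $P_t$. Thus $d_t(\gamma)\le d_t(\gamma')$ when $\gamma\subseteq\gamma'$.

For a real sequence $u$, put $\mathrm{RSS}_t(u)=\|(I-P_t)u_{1:t}\|^2$ and define the recursive residuals

$$w_t(u)=(1-d_t)^{1/2}\big(u_t-x_tJ_{t-1}^{-1}X_{t-1}^{\mathrm T}u_{1:t-1}\big),\qquad t>m.$$

We use two classical facts (Brown *et al.*, 1975). First, $\mathrm{RSS}_t(u)-\mathrm{RSS}_{t-1}(u)=w_t(u)^2$. Second, $w_t(u)=\langle v_t,u\rangle$ for orthonormal vectors $v_t=v_t(\gamma)$.

Write $\xi_t=\varepsilon_t^2$ and

$$V_n=\sum_{t\le n}\xi_t,\quad S_n=\sum_{t\le n}z_t^{\mathrm T}\varepsilon_t,\quad Q_n(\gamma)=\|P_n\varepsilon_{1:n}\|^2,\quad H_n(\gamma)=\sum_{t=m+1}^nd_t\,w_t(\varepsilon)^2.$$

For any quantity $f$ that depends on the model, let $\Delta f=f(\gamma)-f(\gamma_*)$. Finally, let

$$r_\gamma=|\gamma|-|\gamma_*|,\quad D_n(\gamma)=-\Delta T_n,\quad \hat\tau_n=\frac{T_n(\gamma_*)}{n-m},\quad \lambda_n(\gamma)=(n-m)\big(1-e^{-2\Delta\ell_n/(n-m)}\big).$$

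By (5), $\lambda_n=2\Delta\ell_n+o(1)=2r_\gamma\log n+O(1)$.

**Proposition 1.** *The model $\gamma$ beats, ties with, or is beaten by $\gamma_*$ according as $D_n-\hat\tau_n\lambda_n$ is positive, zero, or negative. Moreover,*

$$T_n(\gamma)=\mathrm{RSS}_n(y)-\mathrm{RSS}_m(y)-\sum_{t=m+1}^nd_t\,w_t(y)^2.\tag{6}$$

*If $\gamma$ is correct, then*

$$T_n=V_n-V_m-Q_n+Q_m-H_n\le V_n,\qquad D_n=\Delta Q_n-\Delta Q_m+\Delta H_n.\tag{7}$$

*Proof.* By (3), comparing the two scores amounts to comparing $T_n(\gamma)$ with $T_n(\gamma_*)e^{-2\Delta\ell_n/(n-m)}$. This is the first claim. The least squares recursion gives $(y_t-x_t\hat\beta_t)^2=(1-d_t)w_t(y)^2$, and summing gives (6). For a correct model the residuals of $y$ and $\varepsilon$ coincide, which gives (7). □

## 3 Large-Sample Behaviour

In this section and the next, we assume that

$$\mathrm{pr}\{\varepsilon_1\neq0\}>0,\ \text{ and }\varepsilon_1\text{ is either symmetric, or centred with finite variance.}\tag{8}$$

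No moment is assumed in the symmetric case. Let $L(x)=E[\min(\xi_1,x)]$. The following three tail conditions will decide consistency:

$$x(\log x)^{1/2}\,\mathrm{pr}\{|\varepsilon_1|>x\}\to0\quad\text{as }x\to\infty,\tag{W}$$

$$E\big[|\varepsilon_1|\{\log(2+|\varepsilon_1|)\}^{1/2}\big]<\infty,\tag{S1}$$

$$E\left[\frac{\xi_1}{L(\xi_1)\log\xi_1};\ \xi_1>2\right]<\infty.\tag{S2}$$

Condition (S1) implies (W), and a finite variance implies all three. Put

$$\nu_n=\frac{V_n\log n}{n},\qquad U_n=\sum_{t\le n}\frac{\xi_t}{t},\qquad R_n=\frac{\|S_n\|^2}{n}+V_m+n^{-1/2}\sum_{\gamma\in\Gamma}H_n(\gamma).$$

Since $\liminf V_n/n>0$ almost surely, both $\nu_n$ and $U_n$ tend to infinity almost surely. The first lemma is deterministic.

**Lemma 1.** *For all large $n$, a correct model satisfies $|\Delta H_n-D_n|\le CR_n$, and an incorrect model satisfies*

$$cn-CR_n\le\Delta H_n-D_n\le Cn+CR_n.$$

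**Lemma 2.** *Assume (8).*

*(a) We have $\|S_n\|^2=O_P(V_n)$, and $\|S_n\|^2=O(V_n\log n)$ a.s. Under (W), $\|S_n\|^2=o(V_n\log n)$ a.s.*

*(b) For every $\gamma\in\Gamma$, $H_n(\gamma)=\sum_{t\le n}d_t\xi_t+o(U_n)$ a.s.*

It remains to compare a logarithmic average of the squared errors with their ordinary average. This comparison is the source of (S2).

**Lemma 3.** *Assume (8). Let $0\le a_t\le C/t$, and suppose that $\sum_{t\le n}a_t-r\log n$ converges for some $r>0$. Put $M_n=\sum_{t\le n}a_t\xi_t$.*

*(a) For each $\eta>0$, the conditional probability of $M_n>(r+\eta)\nu_n$, given the unordered sample $\xi_1,\ldots,\xi_n$, is at most $C_\eta/\log n$.*

*(b) If (W) and (S2) hold, then $\limsup M_n/\nu_n\le r$ a.s.*

*(c) Suppose that (W) holds and (S2) fails, and let $n(t)=\lceil9t\log t\rceil$. Almost surely, there are infinitely many $t$ such that*

$$a_t\ge\frac r{2t}\qquad\text{and}\qquad\sum_{s\le n(t),\ s\ne t}\Big(1+\frac ts\Big)\xi_s<\xi_t.$$

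**Corollary 1.** *Assume (8). For every $\gamma\in\Gamma$,*

$$R_n=o(1)\nu_n,\qquad H_n(\gamma)\le(|\gamma|+o(1))\nu_n,\qquad\hat\tau_n\lambda_n(\gamma)=(2r_\gamma+o(1))\nu_n,$$

*and for $\gamma\subsetneq\gamma'$ in $\Gamma$,*

$$H_n(\gamma')-H_n(\gamma)\le(|\gamma'|-|\gamma|+o(1))\nu_n.$$

*The $o(1)$ terms tend to zero in probability. Under (W) and (S2) they do so almost surely.*

*Proof.* Apply Lemma 3(a) or (b) with $a_t=1/t$, with $a_t=d_t(\gamma)$, and with $a_t=d_t(\gamma')-d_t(\gamma)$. The first choice gives $U_n\le(1+o(1))\nu_n$. The claims on $H_n$ and $R_n$ then follow from Lemma 2. By (7), $T_n(\gamma_*)=V_n-O(\nu_n)=(1+o(1))V_n$, which gives the remaining claim. □

## 4 Consistency as $n\to\infty$

Like Wei (1992) and Määttä *et al.* (2016), we separate underfitting from overfitting. Underfitting is governed by (W) and (S1).

**Theorem 1.** *Assume (8), and let $\gamma\in\Gamma$ be incorrect.*

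*(a) Under (W), $\gamma_*$ beats $\gamma$ with probability tending to one. Conversely, if $\gamma\subset\gamma_*$ and $\mathrm{pr}\{\gamma\text{ beats }\gamma_*\}\to0$, then (W) holds.*

*(b) Assume (W) and (S2). Under (S1), almost surely $\gamma_*$ beats $\gamma$ for all large $n$. Conversely, if $\gamma\subset\gamma_*$ and almost surely $\gamma$ beats $\gamma_*$ only finitely often, then (S1) holds.*

*Proof.* Lemma 1 and Corollary 1 give

$$D_n-\hat\tau_n\lambda_n\le-cn+C\nu_n.\tag{9}$$

If $\gamma\subset\gamma_*$, then $r_\gamma\le-1$ and $\Delta H_n\ge(r_\gamma-o(1))\nu_n$. In that case the same results give a constant $C_1$ with

$$D_n-\hat\tau_n\lambda_n\ge(|r_\gamma|-o(1))\nu_n-C_1n\ge\nu_n/2-C_1n.\tag{10}$$

These bounds hold with probability tending to one in part (a), and almost surely for large $n$ in part (b).

For the direct statements, (9) shows that it suffices to prove $V_n=o(n^2/\log n)$ in the appropriate sense. Under (W), integrating the tail of $\xi_1$ gives $L(x)=o((x/\log x)^{1/2})$. Take $x=\delta n^2/\log n$ with $\delta>0$. Markov's inequality for $\sum_{t\le n}\min(\xi_t,x)$ gives $\mathrm{pr}\{V_n>x\}\le nL(x)/x\to0$.

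For the almost sure version, note that

$$\sum_t\min(x^2t^{-2}\log t,1)\le C+Cx\{\log(2+x)\}^{1/2},\qquad x\ge0.$$

Thus (S1) implies $\sum_t\xi_tt^{-2}\log t<\infty$ a.s., and Kronecker's lemma applies.

For the converses, let $b_n=(2C_1)^{1/2}n/(\log n)^{1/2}$. When (10) holds, $\gamma$ beats $\gamma_*$ as soon as $\max_{t\le n}|\varepsilon_t|>b_n$. In part (a) this forces $n\,\mathrm{pr}\{|\varepsilon_1|>b_n\}\to0$. That is (W), because $b_n(\log b_n)^{1/2}\asymp n$ and $b_{n+1}/b_n\to1$. In part (b), the second Borel–Cantelli lemma forces $\sum_n\mathrm{pr}\{|\varepsilon_1|>b_n\}<\infty$, which is (S1). □

Overfitting is governed by (S2).

**Theorem 2.** *Assume (8), and let $\gamma\in\Gamma$ strictly contain $\gamma_*$. Then $\gamma_*$ beats $\gamma$ with probability tending to one. Suppose also that (W) holds. If (S2) holds, then almost surely $\gamma_*$ beats $\gamma$ for all large $n$. If (S2) fails, then almost surely $\gamma$ beats $\gamma_*$ infinitely often.*

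*Proof.* Write $r=r_\gamma\ge1$. By Lemma 1 and Corollary 1,

$$D_n-\hat\tau_n\lambda_n\le(-r+o(1))\nu_n.$$

This proves the first two claims.

Now suppose that (S2) fails, and apply Lemma 3(c) with $a_t=\Delta d_t$. For the indices $t$ it supplies and $n=n(t)$, we have $V_n\le2\xi_t$ and $U_n\le2\xi_t/t$. Since $\Delta Q_n\ge0$, equation (7) and Lemma 2(b) give

$$D_n\ge\Delta H_n-V_m=M_n+o(U_n)\ge\Big(\frac r2+o(1)\Big)\frac{\xi_t}t.$$

On the other hand,

$$\hat\tau_n\lambda_n\le\frac{2\xi_t}{n-m}\,(2r\log n+O(1))=\Big(\frac{4r}9+o(1)\Big)\frac{\xi_t}t.$$

Since $4/9<1/2$, the model $\gamma$ beats $\gamma_*$ at all but finitely many of these sample sizes. □

Together these give the first main result.

**Theorem 3.** *Assume (4) and (8).*

*(a) Under (W), $\mathcal E_n\to0$.*

*(b) Under (S1) and (S2), almost surely $\hat\gamma_n=\gamma_*$ for all large $n$. In particular, this holds for all centred errors of finite positive variance.*

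*If $\Gamma$ contains a proper subset and a proper superset of $\gamma_*$, then the conditions in (a) and in (b) are also necessary.*

*Proof.* Sufficiency follows from Theorems 1 and 2, since $\Gamma$ is finite. Necessity in (a) is the converse in Theorem 1(a). Strong consistency implies weak consistency, and hence (W). Theorem 2 then yields (S2), after which Theorem 1(b) yields (S1). □

For example, take such a family $\Gamma$ and Student errors with $k>0$ degrees of freedom. Each of (W) and (S1) holds exactly when $k>1$. We have $L(x)\asymp x^{1-k/2}$ for $k<2$ and $L(x)\asymp\log x$ for $k=2$, so (S2) holds exactly when $k\ge2$. Thus SNLS is strongly consistent for $k\ge2$, weakly but not strongly consistent for $1<k<2$, and inconsistent for $k\le1$.

## 5 The Error Probability as $n\to\infty$

From now on $E[\varepsilon_1]=0$ and $E[\varepsilon_1^2]=1$. Symmetry is not assumed. Write $h=\log n$ and

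$$\Gamma_+=\{\gamma\in\Gamma:\gamma\supsetneq\gamma_*\},\qquad\Gamma_1=\{\gamma\in\Gamma_+:r_\gamma=1\}.$$

For an incorrect model, Lemma 1 gives

$$D_n-\hat\tau_n\lambda_n\le-cn+C\{R_n+H_n(\gamma)+\nu_n\}.$$

The expression in braces has mean $O(h)$, so Markov's inequality yields

$$\mathrm{pr}\{\gamma_*\text{ fails to beat some incorrect model}\}=O(h/n).\tag{11}$$

If $\Gamma_+$ is empty, this already bounds $\mathcal E_n$. We therefore assume $\Gamma_+\ne\emptyset$. Put

$$\bar d=\max_{\gamma\in\Gamma_+}\max_{t>m}d_t(\gamma).$$

Every $d_t$ is less than one and $d_t\to0$, so $0<\bar d<1$.

For $\gamma\in\Gamma_+$, equation (7) reads $D_n=\Delta Q_n+\varepsilon^{\mathrm T}A_n\varepsilon$, where

$$A_n(\gamma)=\Delta\Big(\sum_{t=m+1}^nd_t\,v_tv_t^{\mathrm T}-P_m\Big).$$

Here vectors and matrices are padded with zeros so as to be indexed by $\mathbb N$. We write $\|\cdot\|_F$ for the Frobenius norm. By (5), the limit

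$$\omega(\gamma)=\lim_{n\to\infty}\{\mathrm{tr}A_n-2\Delta\ell_n+r_\gamma\log n\}$$

exists. Let $W_n(\gamma)=\omega+\varepsilon^{\mathrm T}A_n\varepsilon-\mathrm{tr}A_n$, which is a function of $\varepsilon_{1:n}$.

**Lemma 4.** *Let $\gamma\in\Gamma_+$.*

*(a) There is a matrix $A=A(\gamma)$ with $\|A-A_n\|_F^2\le C/n$. Moreover, $|(A_n)_{ii}|\le C/i$ and $A_{ii}=\Delta d_i+O(i^{-2})$. In particular, $A_{ii}>0$ for some $i$.*

*(b) If $E|\varepsilon_1|^{2p}<\infty$ with $1<p\le2$, then $E|W_n-W|^p\le Cn^{1-p}$, where*

$$W(\gamma)=\omega+\sum_iA_{ii}(\xi_i-1)+\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j.\tag{12}$$

*(c) If $E|\varepsilon_1|^s<\infty$ with $s\ge2$, the last sum in (12) has a finite moment of order $s$. If $E|\varepsilon_1|^{2p}<\infty$ with $p>1$, then $E|W|^p<\infty$.*

*(d) If $E[e^{\kappa\xi_1}]<\infty$ with $\kappa>0$, then $E[e^{\theta W}]<\infty$ for $0<\theta<\kappa/\bar d$.*

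For a standard normal vector $G\in\mathbb R^n$, put $\chi_n^2(\gamma)=\|(\Delta P_n)G\|^2$. This is a chi-squared variable with $r_\gamma$ degrees of freedom. The next lemma separates $\Delta Q_n$ from the early errors, which essentially determine $W$.

**Lemma 5.** *Let $E|\varepsilon_1|^{2p}<\infty$ with $1<p\le2$, and let $N=\lfloor n/h^8\rfloor$. For each large $n$ there is a standard normal $G\in\mathbb R^n$, defined on an enlarged probability space and independent of $\varepsilon_{1:N}$, such that*

$$\mathrm{pr}\Big\{\max_{\gamma\in\Gamma_+}|\Delta Q_n-\chi_n^2(\gamma)|>C/h\Big\}=O(n^{1-p}h^{12p}).$$

We can now state the second main result. With $G$ independent of the whole error sequence, define

$$\Psi_n=\mathrm{pr}\{\chi_n^2(\gamma)+W(\gamma)>r_\gamma\log n\ \text{ for some }\gamma\in\Gamma_+\}.$$

**Theorem 4.** *Assume (4), and let $E|\varepsilon_1|^{2p}<\infty$ with $1<p\le2$. Then*

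$$\mathcal E_n=(1+o(1))\,\Psi_n+O\big(n^{1-p}(\log n)^{12p}\big).\tag{13}$$

*If $p>3/2$ and $\Gamma_1\neq\emptyset$, then $\mathcal E_n\sim\Psi_n$, and $\Psi_n\ge c\,(n\log n)^{-1/2}$ for large $n$.*

*Proof.* Call an event negligible if its probability is $O(n^{1-p}h^{12p})$. By (11), incorrect models matter only on a negligible event.

The inequality of von Bahr & Esseen (1965) states that $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ for independent centred $Y_i$ and $1\le p\le2$. Hence $E|V_n-n|^p\le Cn$. By (7), $V_n-T_n(\gamma_*)$ is non-negative with mean $O(h)$. Markov's inequality now shows that $|\hat\tau_n-1|>h^{-2}$ is negligible.

Take $N$ and $G$ from Lemma 5. By Lemma 4(b), the events $|W_n-W_N|>1/h$ and $|W-W_N|>1/h$ are negligible. So there are non-random $\delta_n\to0$ such that, outside a negligible event and for all $\gamma\in\Gamma_+$,

$$\big|D_n-\hat\tau_n\lambda_n-\{\chi_n^2(\gamma)+W_N(\gamma)-r_\gamma h\}\big|<\delta_n,\qquad|W-W_N|<\delta_n.$$

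Let

$$\Phi_n(s)=\mathrm{pr}\Big\{\max_{\gamma\in\Gamma_+}\big(\chi_n^2(\gamma)+W_N(\gamma)-r_\gamma h\big)>s\Big\}.$$

The vector $G$ is independent of $\varepsilon_{1:N}$ both in Lemma 5 and in the definition of $\Psi_n$, so $\Phi_n$ is the same in the two settings. Up to the additive error in (13), both $\mathcal E_n$ and $\Psi_n$ therefore lie between $\Phi_n(\delta_n)$ and $\Phi_n(-\delta_n)$.

It remains to show that these two bounds have ratio tending to one. For a chi-squared variable $Y_r$ with $r$ degrees of freedom, put

$$\zeta(\delta)=\max_{1\le r\le q}\ \sup_{x\in\mathbb R}\frac{\mathrm{pr}\{|Y_r-x|\le\delta\}}{\mathrm{pr}\{Y_r>x+\delta\}}.$$

Then $\zeta(\delta)\to0$ as $\delta\to0$. For $x\le2$ this follows from uniform continuity of the distribution function. For $x\ge2$ it follows because the hazard rate is bounded on $[1,\infty)$. Conditioning on $\varepsilon_{1:N}$ gives

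$$\Phi_n(-\delta)-\Phi_n(\delta)\le\sum_{\gamma\in\Gamma_+}\mathrm{pr}\{|\chi_n^2(\gamma)+W_N(\gamma)-r_\gamma h|\le\delta\}\le|\Gamma|\,\zeta(\delta)\,\Phi_n(\delta).$$

This proves (13).

Finally, take $\gamma\in\Gamma_1$ and $K$ with $\mathrm{pr}\{W(\gamma)>-K\}\ge1/2$. Then $\Psi_n\ge\frac12\mathrm{pr}\{Y_1>h+K\}\ge c(nh)^{-1/2}$. This dominates the additive error when $p>3/2$. □

To evaluate $\Psi_n$ for heavy tails, we use the principle that a large sum is caused by a single large term; see Hult & Samorodnitsky (2008) for general series. The next lemma gives the form we need. Write $\bar F(x)=\mathrm{pr}\{\xi_1>x\}$.

**Lemma 6.** *Let $\bar F$ be regularly varying with index $-\alpha$, where $\alpha>1$. For all $\gamma\in\Gamma_+$ and $\delta>0$,*

$$\lim_{k\to\infty}\limsup_{x\to\infty}\ \frac1{\bar F(x)}\,\mathrm{pr}\Big\{\Big|\sum_{i>k}A_{ii}(\xi_i-1)\Big|>\delta x\Big\}=0.$$

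**Theorem 5.** *Assume (4).*

*(a) Suppose that $\Gamma_1\ne\emptyset$ and $E[e^{\kappa\xi_1}]<\infty$ for some $\kappa>\bar d/2$. The moment condition always holds for normal errors and for bounded errors. Then*

$$\mathcal E_n\sim\Big(\frac2{\pi n\log n}\Big)^{1/2}\sum_{\gamma\in\Gamma_1}E\big[e^{W(\gamma)/2}\big].$$

*(b) Suppose that $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>1$. Then*

$$\mathcal E_n\sim\mathrm{pr}\{\varepsilon_1^2>\log n\}\sum_{i=1}^\infty\kappa_i^\alpha,\qquad\text{where }\ \kappa_i=\max_{\gamma\in\Gamma_+}\frac{\max(A_{ii}(\gamma),0)}{r_\gamma}.$$

*In both parts the sum is finite and positive.*

*Proof.* (a) By Theorem 4 with $p=2$, it suffices to evaluate $\Psi_n$. Let $B_\gamma$ be the event $\chi_n^2(\gamma)+W(\gamma)>r_\gamma h$. By Lemma 4(d), every $W(\gamma)$ has a finite exponential moment of some order greater than $1/2$.

As $x\to\infty$, $\mathrm{pr}\{Y_1>x\}\sim(2/(\pi x))^{1/2}e^{-x/2}$. Hence, for fixed $w$,

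$$\frac{\mathrm{pr}\{Y_1>h-w\}}{\mathrm{pr}\{Y_1>h\}}\to e^{w/2}.$$

The ratio is at most $1$ for $w\le0$, and at most $C(1+w)^{1/2}e^{w/2}$ for $w\ge0$. Dominated convergence gives

$$\mathrm{pr}(B_\gamma)\sim\Big(\frac2{\pi nh}\Big)^{1/2}E[e^{W(\gamma)/2}],\qquad\gamma\in\Gamma_1.$$

If $r_\gamma\ge2$, the exponential Markov inequality with exponent $1/3$ gives $\mathrm{pr}(B_\gamma)=O(n^{-2/3})$.

For distinct $\gamma,\gamma'\in\Gamma_1$, the variables $\chi_n^2(\gamma)$ and $\chi_n^2(\gamma')$ are squares of jointly normal standard variables. Their absolute correlation $\rho_n$ tends to the absolute partial correlation $\rho$ of the two added covariates given $\gamma_*$, computed from $\Lambda$. Positive definiteness gives $\rho<1$.

The quadratic form $\{\chi_n^2(\gamma)+\chi_n^2(\gamma')\}/2$ has non-zero eigenvalues $(1\pm\rho_n)/2$. Choose $\theta>1/2$ with $\theta(1+\rho)<1$ and $\theta<\kappa/\bar d$. By independence and the Cauchy–Schwarz inequality,

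$$\mathrm{pr}(B_\gamma\cap B_{\gamma'})\le n^{-\theta}\,E\big[e^{\theta\{\chi_n^2(\gamma)+\chi_n^2(\gamma')\}/2}\big]\,E\big[e^{\theta\{W(\gamma)+W(\gamma')\}/2}\big]=O(n^{-\theta}).$$

Bonferroni's inequalities complete the proof of (a).

(b) Lemma 4(a) gives $0<\sum_i\kappa_i^\alpha<\infty$. Since $h^{-\alpha-1}=o(\bar F(h))$, Theorem 4 with $1<p<\min(\alpha,2)$ again reduces the problem to $\Psi_n$.

We have $2<\alpha+1<2\alpha$. By Lemma 4(c), the sum of $\chi_n^2(\gamma)$, $\omega$ and the off-diagonal part of (12) has a bounded moment of order $\alpha+1$. For any $\delta>0$, its modulus therefore exceeds $\delta h$ with probability $o(\bar F(h))$.

For fixed $k$, put

$$f_k=\max_{\gamma\in\Gamma_+}\ r_\gamma^{-1}\sum_{i\le k}A_{ii}(\gamma)(\xi_i-1).$$

For each $\eta>0$, two of $\xi_1,\ldots,\xi_k$ exceed $\eta x$ with probability $O(\bar F(x)^2)$. If all of them except possibly $\xi_i$ are at most $\eta x$, then $|\max(f_k,0)-\kappa_i\xi_i|\le C_k(1+\eta x)$. Letting $x\to\infty$ and then $\eta\to0$ gives

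$$\mathrm{pr}\{f_k>x\}/\bar F(x)\to\sum_{i\le k}\kappa_i^\alpha.$$

With Lemma 6, letting $k\to\infty$ shows that every limit point of $\Psi_n/\bar F(h)$ lies between $(1+2\delta)^{-\alpha}\sum_i\kappa_i^\alpha$ and $(1-2\delta)^{-\alpha}\sum_i\kappa_i^\alpha$, for $0<\delta<1/2$. Now let $\delta\to0$. □

The last theorem determines what a moment assumption alone can guarantee.

**Theorem 6.** *Assume (4).*

*(a) There is a constant $C_0$, not depending on the error law, such that $\mathcal E_n\ge\frac12\mathrm{pr}\{\varepsilon_1^2>C_0\log n\}$ for all large $n$.*

*(b) If $p\ge1$ and $E|\varepsilon_1|^{2p}<\infty$, then $\mathcal E_n=o((\log n)^{-p})$. For every positive sequence $\delta_n\to0$, some symmetric error law with this moment has $\mathcal E_n\ge\delta_n(\log n)^{-p}$ infinitely often.*

*(c) $\mathcal E_n=O(n^{-c})$ for some $c>0$ if and only if $E[e^{\kappa\varepsilon_1^2}]<\infty$ for some $\kappa>0$.*

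*Proof.* (a) Fix $\gamma\in\Gamma_+$. By Lemma 4(a) there are $i$ and $a>0$ with $(A_n)_{ii}\ge3a$ for large $n$. Write

$$\varepsilon^{\mathrm T}A_n\varepsilon=(A_n)_{ii}\xi_i+2\varepsilon_iY+Y',$$

where $Y$ and $Y'$ do not involve $\varepsilon_i$. Lemma 4(a) gives $E[Y^2]\le C$ and $E|Y'|\le Ch$. For large $n$,

$$D_n\ge2a\xi_i-Y^2/a-|Y'|,\qquad\hat\tau_n\lambda_n\le ChV_n/n\le a\xi_i+Ch(V_n-\xi_i)/n.$$

Thus $D_n-\hat\tau_n\lambda_n\ge a\xi_i-Y''$, where $Y''\ge0$ is independent of $\xi_i$ and has mean at most $C_2h$. No constant here depends on the error law. Since $\mathrm{pr}\{Y''\le2C_2h\}\ge1/2$, we may take $C_0=2C_2/a$.

(b) Let $p>1$. The law of $\chi_n^2(\gamma)+W(\gamma)$ does not depend on $n$, and it has a finite moment of order $p$ by Lemma 4(c). Hence $\Psi_n=o(h^{-p})$, and Theorem 4 applies with exponent $\min(p,2)$.

Let $p=1$. Choose $K$ with $L(K)>15/16$. Chebyshev's inequality for $\sum_{t\le n}\min(\xi_t,K)$ and Markov's inequality for $V_n-T_n(\gamma_*)$ give $\mathrm{pr}\{\hat\tau_n<7/8\}=O(h/n)$. Recall (11) and $\mathrm{tr}A_n=r_\gamma h+O(1)$. It then suffices to show, for $\gamma\in\Gamma_+$, that each of

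$$\Delta Q_n,\qquad\sum_{i\ne j}(A_n)_{ij}\varepsilon_i\varepsilon_j,\qquad\sum_{i\le n}(A_n)_{ii}(\xi_i-1)$$

exceeds $h/5$ with probability $o(1/h)$.

The first variable is non-negative with mean $r_\gamma$, and it converges in law to $Y_{r_\gamma}$ by Lindeberg's theorem. It is therefore uniformly integrable, which suffices. The second has bounded variance. In the third, replace $\xi_i$ by $\min(\xi_i,ih)$. This alters the sum with probability at most $E[\xi_1;\xi_1>h]/h=o(1/h)$. The altered sum has mean $o(h)$ and variance at most

$$C\,E\sum_i\min(\xi_1/i,h)^2\le C\,E[\min(\xi_1^2,h\xi_1)]=o(h).$$

Chebyshev's inequality completes the upper bound.

For sharpness, choose $3\le n_1<n_2<\cdots$ with $\sum_j\delta_{n_j}$ sufficiently small. Give $\xi_1$ mass $2\delta_{n_j}(\log n_j)^{-p}$ at the point $2C_0\log n_j$, for each $j$. Put the remaining mass at one point, chosen so that $E[\xi_1]=1$, and give $\varepsilon_1$ an independent random sign. Then $E[\xi_1^p]<\infty$, and part (a) gives the claim along $n_j$.

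(c) If $\mathcal E_n=O(n^{-c})$, then $\bar F$ decays exponentially by part (a). Conversely, if $E[e^{\kappa\xi_1}]<\infty$, Lemma 4(d) gives $\Psi_n=O(n^{-\theta})$ for small $\theta>0$. Theorem 4 with $p=2$ then applies. □

## 6 Discussion

SNLS differs from the BIC through the variable $W$, in which the $i$th squared error carries a weight of order at most $1/i$ that does not shrink as $n$ grows. An almost sure expansion absorbs this variable into an $o(\log n)$ remainder. Määttä *et al.* (2016) treat that remainder as non-random when applying Chebyshev's inequality, whereas Theorem 5(b) shows that it can determine the error probability. Theorem 6 confirms their bound, improves $O$ to $o$, and shows that a fourth moment guarantees nothing more.

For the BIC, the term $H_n$ is absent and the penalty is halved, so the proofs of Theorems 4 and 5(a) apply with $W=0$. Suppose that $\Gamma_1\ne\emptyset$. With normal errors, the two criteria then have error probabilities of the same order. With Student errors on $k>3$ degrees of freedom, the BIC keeps the order $(n\log n)^{-1/2}$, while SNLS has the order $(\log n)^{-k/2}$. One early outlier of size $x$ can mislead SNLS for a time exponential in $x^2$.

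Some cases remain open. We have not characterized consistency for asymmetric errors of infinite variance. We have also kept $q$ fixed and used the same $m$ for all models.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** We have $Q_n\le C\|S_n\|^2/n$ and $Q_m\le V_m$, so the correct case follows from (7).

Let $\gamma$ be incorrect, and put $\mu_t=z_t\beta_*$. Write $(I-P_n)\mu_{1:n}=Z_n\beta^{(n)}$, where $\beta^{(n)}$ agrees with $\beta_*$ outside $\gamma$. In particular $\|\beta^{(n)}\|\ge c$. By (4), for large $n$ we have $cn\le\|Z_n\beta^{(n)}\|^2\le\|\mu_{1:n}\|^2\le Cn$, and hence also $\|\beta^{(n)}\|\le C$. Now

$$\mathrm{RSS}_n(y)=\|Z_n\beta^{(n)}\|^2+2\langle\beta^{(n)},S_n\rangle+V_n-Q_n(\gamma).$$

For any $\delta>0$, the cross term has modulus at most $\delta n+C_\delta\|S_n\|^2/n$. Also $\mathrm{RSS}_m(y)\le C+2V_m$. Finally, $|w_t(\mu)|\le C$, so

$$\Big|\sum_{t=m+1}^nd_tw_t(y)^2-H_n(\gamma)\Big|\le n^{-1/2}H_n(\gamma)+Cn^{1/2}\log n.$$

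Insert these bounds in (6), subtract the expression (7) for $T_n(\gamma_*)$, and take $\delta$ small. □

**Proof of Lemma 2.** (a) Suppose first that the errors are symmetric. We use the classical conditioning argument for self-normalized sums (see Griffin & Kuelbs, 1989). Given all the $|\varepsilon_t|$, each coordinate of $S_n$ is a weighted sum of independent signs, and the squared weights total at most $CV_n$. This gives the $O_P$ bound. Hoeffding's inequality and the Borel–Cantelli lemma give the first almost sure bound.

By Lévy's and Hoeffding's inequalities, for large $C$ the conditional probability that

$$\max_{n:\,V_n\le2^j}\|S_n\|^2>C2^j\log j$$

is $O(j^{-2})$. Hence $\|S_n\|^2=O(V_n\log\log V_n)$ a.s. Under (W) we have $E|\varepsilon_1|^{1/2}<\infty$, so $V_n\le(\sum_{t\le n}|\varepsilon_t|^{1/2})^4=O(n^4)$ a.s. The last claim follows.

Suppose next that the errors are centred with finite variance. Then $V_n/n$ has a positive limit a.s., and $E\|S_n\|^2\le Cn$. For an independent copy $(S_n')$ of $(S_n)$, the symmetric case gives $S_n-S_n'=o((n\log n)^{1/2})$ a.s. By Fubini's theorem, the same holds with $S_n'$ replaced by some non-random sequence $s_n$. Since $S_n=O_P(n^{1/2})$, we must have $s_n=o((n\log n)^{1/2})$. This proves (a).

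(b) By (5) and part (a), almost surely

$$(w_t(\varepsilon)-\varepsilon_t)^2\le C(\xi_t+\|S_{t-1}\|^2)/t^2=O(V_t\,t^{-2}\log t).$$

Exchanging the order of summation gives

$$\sum_{t=m+1}^nd_t(w_t(\varepsilon)-\varepsilon_t)^2=O\Big(\sum_{i\le n}\xi_i\,i^{-2}\log(i+1)\Big)=o(U_n).$$

Since $\sum_{t\le n}d_t\xi_t\le CU_n$, the Cauchy–Schwarz inequality completes the proof. □

**Proof of Lemma 3.** (a) Work conditionally on the unordered sample. We may assume $V_n>0$. The variables $Y_t=n\xi_t/V_n$ form a uniformly random permutation of $n$ non-negative numbers with average one. Let $h=\log n$ and $Y_t'=\min(Y_t,th)$. Then

$$\mathrm{pr}\{Y_t\ne Y_t'\text{ for some }t\}\le\sum_t\mathrm{pr}\{Y_1>th\}\le1/h,\qquad E\sum_{t\le n}a_tY_t'\le rh+C.$$

For non-decreasing functions $f_1,f_2$ and $s\ne t$,

$$\mathrm{cov}(f_1(Y_s),f_2(Y_t))=-\frac{\mathrm{cov}(f_1(Y_1),f_2(Y_1))}{n-1}\le0.$$

Comparison with an integral gives

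$$\sum_{t\ge1}\min(u/t,h)^2\le2uh\qquad(u,h\ge0).\tag{14}$$

Hence $\mathrm{var}(\sum_{t\le n}a_tY_t')\le Ch$, and Chebyshev's inequality proves (a).

For (b) and (c) we use $g(x)=x/L(x)$, with $g(0)=0$. This function also underlies the integral tests of Erickson (1973). On $(0,\infty)$ we have $1/g(x)=E[\min(\xi_1/x,1)]$. So $g$ is continuous, non-decreasing and unbounded there, and it is strictly increasing wherever it exceeds $g(0+)$.

For large $u$, let $b(u)$ be the solution of $g(b)=u$. Then $b(u)=uL(b(u))$, and $x>b(u)$ if and only if $g(x)>u$. Since $L$ is non-decreasing,

$$\min(x/b(u),1)\le\min(g(x)/u,1).\tag{15}$$

Under (W), $L(x)\le x^{3/4}E[\xi_1^{1/4}]$ with a finite expectation, so $cx^{1/4}\le g(x)\le Cx$ for $x\ge2$. Thus (S2) is equivalent to

$$E\big[g(\xi_1)/\log(2+g(\xi_1))\big]<\infty.\tag{16}$$

(b) Let $\varphi(u)=E[\min(g(\xi_1)/u,1)^2]$, a non-increasing function. By (16) and Fubini's theorem, $\int_2^\infty\varphi(u)(\log u)^{-1}\,du<\infty$. For $\rho>1$ and $n_k=\lceil\rho^k\rceil$, it follows that

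$$\sum_{t\ge2}\varphi(t\log t)<\infty,\qquad\sum_{k\ge1}\frac{n_k\varphi(n_k)}{\log n_k}<\infty.\tag{17}$$

For large $t$ put $c_t=b(t\log t)$, so that $c_t/t=L(c_t)\log t$ increases to infinity. By (15) and (17),

$$\sum_t\mathrm{pr}\{\xi_t>c_t\}<\infty,\qquad\sum_t\frac{\mathrm{var}(a_t\min(\xi_t,c_t))}{(c_t/t)^2}<\infty.$$

For $t\le N$, the mean of $a_t\min(\xi_t,c_t)$ is at most $a_tL(c_N)$. Kolmogorov's convergence criterion and Kronecker's lemma therefore give

$$M_N\le(r+o(1))L(c_N)\log N\quad\text{a.s.}$$

Fix $K\ge1$ and take $N=\lfloor Kn/\log n\rfloor$. For large $n$ we have $N\le n$, $c_N\le b(Kn)$ and $M_n-M_N\le CV_n/N$. Hence

$$M_n\le(r+o(1))L(b(Kn))\log n+(C/K)\nu_n\quad\text{a.s.},\tag{18}$$

with $C$ independent of $K$.

For $0<\eta<1$, define the events

$$B_n=\{V_n<(1-\eta)nL(b(Kn))\},\qquad F_n=\{M_n>(r+\eta)\nu_n\}.$$

Chebyshev's inequality for $\sum_{t\le n}\min(\xi_t,b(Kn))$, together with (15), gives $\mathrm{pr}(B_n)\le K^2\eta^{-2}n\varphi(n)$. The event $B_n$ depends only on the unordered sample, so part (a) yields

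$$\mathrm{pr}(B_n\cap F_n)\le C_{K,\eta}\,n\varphi(n)/\log n.$$

By (17), almost surely only finitely many of the events $B_{n_k}\cap F_{n_k}$ occur. Using (18) when $B_{n_k}$ fails, we obtain

$$\limsup_k\frac{M_{n_k}}{\nu_{n_k}}\le\max\Big(r+\eta,\ \frac r{1-\eta}+\frac CK\Big)\quad\text{a.s.}$$

For $n_k\le n<n_{k+1}$, we have $M_n\le M_{n_k}+CV_n/n_k=M_{n_k}+o(\nu_n)$ and $\nu_{n_k}\le(\rho+o(1))\nu_n$. Let $K\to\infty$, $\eta\to0$ and $\rho\to1$ along sequences.

(c) Let $\mathcal T=\{t:a_t\ge r/(2t)\}$. Over the block $(2^j,2^{j+1}]$ the $a_t$ sum to $r\log2+o(1)$, and the indices outside $\mathcal T$ contribute at most $(r/2)\log2$. Since $a_t\le C/t$, the block contains at least $c2^j$ elements of $\mathcal T$ for large $j$.

Fix $K>2$, and for large $t$ put $k_t=b(Kn(t))$. The probabilities $\mathrm{pr}\{\xi_t>k_t\}=\mathrm{pr}\{g(\xi_1)>Kn(t)\}$ are non-increasing in $t$. Their sum diverges because (16) fails. By the block count, their sum over $\mathcal T$ also diverges. For any large $t_0$, there is therefore almost surely a first index $t\ge t_0$ in $\mathcal T$ with $\xi_t>k_t$.

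Condition on the value $t$ of this index. Each $\xi_s$ with $s\ne t$ is then either unaffected or conditioned to be at most $k_s$. In both cases it is stochastically no larger than the unconditioned $\xi_1$. With $n=n(t)$, the conditional mean of

$$\sum_{s\le n,\ s\ne t}(1+t/s)\min(\xi_s/k_t,1)$$

is thus at most $\{n+t(1+\log n)\}/(Kn)\le2/K$.

With probability at least $1-2/K$, this sum is less than one. In that case none of its terms is truncated, so $\sum_{s\le n,\,s\ne t}(1+t/s)\xi_s<k_t<\xi_t$. Letting $K\to\infty$ shows that almost surely some $t\ge t_0$ has the stated properties. Since $t_0$ is arbitrary, (c) follows. □

**Proof of Lemma 4.** (a) Let $m\le N<n$. Orthonormality of the $v_t$ and (5) give $\|A_n-A_N\|_F^2\le C/N$. The $i$th entry of $v_t$ is $O(1/t)$ for $i<t$, equals $(1-d_t)^{1/2}$ for $i=t$, and vanishes for $i>t$. This gives the stated diagonal estimates. It also shows that $|(A_n-A_N)_{ii}|$ is at most $C/N^2$ for $i\le N$ and at most $C/i$ for $i>N$. By (5), $\sum_iA_{ii}=+\infty$, so some $A_{ii}$ is positive.

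(b) By these estimates and the von Bahr–Esseen inequality, the centred diagonal part of $W_n-W_N$ has $p$th absolute moment at most $CN^{1-p}$. The off-diagonal part has second moment at most $2\|A_n-A_N\|_F^2$. Its $p$th absolute moment is therefore at most $CN^{-p/2}\le CN^{1-p}$. Both parts converge in $L^p$, and the claim follows.

(c) For martingale differences $Y_j$ and $s\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum Y_j\|_s^2\le C_s\sum\|Y_j\|_s^2$ (Hall & Heyde, 1980, Chapter 2). Applying this to both the outer and the inner sum bounds the $L^s$ norm of $\sum_j\varepsilon_j\sum_{i<j}A_{ij}\varepsilon_i$ by $C\|A\|_F$. For $p>2$, the same inequality with $s=p$ also bounds the diagonal sum. For $p\le2$, use part (b).

(d) Bessel's inequality gives $\varepsilon^{\mathrm T}A_N\varepsilon\le H_N(\gamma)\le\bar d\,V_N$. So $E[e^{(\kappa/\bar d)W_N}]<\infty$ for each fixed $N$.

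The errors are sub-Gaussian. The Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1) therefore gives, for every finite matrix $B\neq0$,

$$\mathrm{pr}\{|\varepsilon^{\mathrm T}B\varepsilon-\mathrm{tr}B|>x\}\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|_F)\}.$$

Take $B=A_n-A_N$ and let $n\to\infty$. This shows that $W-W_N$ has a finite exponential moment of any prescribed order once $N$ is large enough. Hölder's inequality completes the proof. □

**Proof of Lemma 5.** We use the coupling of Zaitsev (1987), as stated by Berthet & Mason (2006, eq. 1.1). Let $Y_t$ be finitely many independent centred vectors in $\mathbb R^q$ with $\|Y_t\|\le B$, and let $\delta>0$. Then one can construct independent centred normal vectors $Y_t^*$ with the same covariances such that

$$\mathrm{pr}\Big\{\Big\|\sum_t(Y_t-Y_t^*)\Big\|>\delta\Big\}\le C_qe^{-c_q\delta/B},$$

where the constants depend only on $q$.

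Put $u=n^{1/2}h^{-6}$ and $\delta=n^{1/2}h^{-2}$. Let $\varepsilon_t'$ be $\varepsilon_t1\{|\varepsilon_t|\le u\}$ minus its mean, and let $s^2=\mathrm{var}(\varepsilon_t')$. The subtracted mean is $O(u^{1-2p})$, and $0\le1-s^2\le Cu^{2-2p}$. The probability that $|\varepsilon_t|>u$ for some $t\le n$ is $O(nu^{-2p})=O(n^{1-p}h^{12p})$. Outside this event, for large $n$,

$$\Big\|S_n-\sum_{t\le n}z_t^{\mathrm T}\varepsilon_t'\Big\|\le Cnu^{1-2p}\le\delta.$$

Apply the coupling to $Y_t=z_t^{\mathrm T}\varepsilon_t'$ for $N<t\le n$, using only these errors and fresh randomness. We may write $Y_t^*=sz_t^{\mathrm T}G_t$ with independent standard normal $G_t$. Add fresh standard normal variables $G_1,\ldots,G_N$. Then $G$ is independent of $\varepsilon_{1:N}$.

The coupling, Bernstein's inequality and the normal tail bound show that, except with probability $O(e^{-ch^2})$, each of the vectors

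$$\sum_{N<t\le n}z_t^{\mathrm T}(\varepsilon_t'-sG_t),\qquad\sum_{t\le N}z_t^{\mathrm T}\varepsilon_t',\qquad\sum_{t\le N}z_t^{\mathrm T}G_t$$

has norm at most $\delta$, and $\|Z_n^{\mathrm T}G\|\le n^{1/2}h$. Since $(1-s)n^{1/2}h\le\delta$ for large $n$, we then have $\|S_n-Z_n^{\mathrm T}G\|\le5\delta$.

The variables $\Delta Q_n$ and $\chi_n^2(\gamma)$ are the values at $S_n$ and at $Z_n^{\mathrm T}G$ of a single quadratic form, whose matrix has norm at most $C/n$. They therefore differ by at most $Cn^{-1}\delta\,n^{1/2}h=C/h$. □

**Proof of Lemma 6.** Fix $1<p<\alpha$ and let $s=2\alpha+2$. Potter's bounds and Karamata's theorem (Bingham *et al.*, 1987, Section 1.5) give, for large $x$ and all $i\ge1$,

$$\bar F(ix)\le Ci^{-p}\bar F(x),\qquad E[\min(\xi_1,x)^s]\le Cx^s\bar F(x).$$

Replace $\xi_i$ by $\min(\xi_i,ix)$ for $i>k$. This alters the sum with probability at most $\sum_{i>k}\bar F(ix)\le Ck^{1-p}\bar F(x)$. The mean of the altered sum has modulus at most $C\sum_ii^{-1}(ix)^{1-p}=o(1)$.

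Rosenthal's inequality for independent centred variables states that

$$E\Big|\sum Y_i\Big|^s\le C_s\Big\{\sum E|Y_i|^s+\Big(\sum E[Y_i^2]\Big)^{s/2}\Big\}$$

(Hall & Heyde, 1980, Chapter 2). By (14), the altered sum has variance at most $Cx$. So, for large $x$, its modulus exceeds $\delta x$ with probability at most

$$C_\delta\Big\{\sum_{i>k}\bar F(ix)+x^{-s/2}\Big\}\le C_\delta k^{1-p}\bar F(x)+o(\bar F(x)).$$

Letting $x\to\infty$ and then $k\to\infty$ proves the lemma. □

## References

Berthet, P. & Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In *High dimensional probability*, IMS Lecture Notes Monogr. Ser. **51**, 155–172.

Bingham, N. H., Goldie, C. M. & Teugels, J. L. (1987). *Regular variation*. Cambridge University Press, Cambridge.

Brown, R. L., Durbin, J. & Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. Ser. B* **37**(2), 149–192.

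Chambaz, A. (2006). Testing the order of a model. *Ann. Statist.* **34**(3), 1166–1203.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* **185**, 371–381.

Griffin, P. S. & Kuelbs, J. D. (1989). Self-normalized laws of the iterated logarithm. *Ann. Probab.* **17**(4), 1571–1601.

Guyon, X. & Yao, J. (1999). On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* **70**(2), 221–249.

Hall, P. & Heyde, C. C. (1980). *Martingale limit theory and its application*. Academic Press, New York.

Hult, H. & Samorodnitsky, G. (2008). Tail probabilities for infinite series of regularly varying random vectors. *Bernoulli* **14**(3), 838–864.

Keribin, C. & Haughton, D. (2003). Asymptotic probabilities of over-estimating and under-estimating the order of a model in general regular families. *Comm. Statist. Theory Methods* **32**(7), 1373–1404.

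Määttä, J., Schmidt, D. F. & Roos, T. (2016). Subset selection in linear regression using sequentially normalized least squares: asymptotic theory. *Scand. J. Stat.* **43**(2), 382–395.

Rao, C. R. & Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem. *Biometrika* **76**(2), 369–374.

Rissanen, J., Roos, T. & Myllymäki, P. (2010). Model selection by sequentially normalized least squares. *J. Multivariate Anal.* **101**(4), 839–849.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**(82), 1–9.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**(2), 461–464.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**(1), 299–303.

Wei, C. Z. (1992). On predictive least squares principles. *Ann. Statist.* **20**(1), 1–42.

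Zaitsev, A. Yu. (1987). Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments. *Theory Probab. Appl.* **31**(2), 203–220.
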